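\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algcompatible}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\title{Critical Mutation Strengths for Mutation-Bias Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mutation-bias learning adds a mutation term of strength $M$ to Cross learning with learning rate $\theta$. Its deterministic limit has long-run regret at most $M$, which suggests that weaker mutation costs only time. We ask how weak mutation can be for the stochastic algorithm and find two thresholds. Against adaptive opponents, regret vanishes with $\theta$ and $M$ exactly when the mutation rate towards every action is asymptotically at least $\theta/2$. Below this value, the worst-case regret per round is of the order of the squared relative shortfall. In self-play the threshold is lower, of order $\theta/\log(1/\theta)$. Above that order, average play approaches the coarse correlated equilibria of every finite game, and no constant multiple of it suffices.
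\end{abstract}

\section{Introduction}

Reinforcement learning in games is often studied through the differential equation obtained as the learning rate tends to zero. For Cross learning, \cite{cross}, this is the replicator dynamics (RD), although the two can behave very differently in the long run, \cite{borgers}. Bauer, West, Alonso and Broom, \cite{mbl}, added a mutation term to Cross learning. They showed that the resulting algorithm, mutation-bias learning with direct policy update (MBL-DPU), follows the replicator-mutator dynamics of \cite{bauer}, in which interior equilibria can be asymptotically stable.

That analysis first fixes the mutation strength $M$ and then takes the learning rate $\theta$ small. In this order of limits, reducing $M$ buys accuracy at the expense of speed. An agent, however, runs with a positive learning rate, and at $M=0$ it can lose an action permanently. So there must be a point at which reducing $M$ starts to destroy accuracy. We locate this point, measuring accuracy by regret, which remains meaningful in games where learning does not converge.

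\subsubsection*{Contribution}

Let payoffs lie in $[0,1]$ and let $c_h$ be the share of mutation directed at action $h$. The relevant quantity is $m_h=Mc_h/\theta$. We prove the following as $\theta,M\to0$, where $m=\min_h m_h$ and $u_+=\max\{u,0\}$.

Against opponents who may react to the learner's past actions, the worst-case regret per round lies between $(1-2m)_+^2/160$ and $(1-2m)_+^2$, up to vanishing terms. This determines both the critical value $m=1/2$ and the exponent of the transition.

In self-play, and against payoff sequences fixed in advance, the regret per round is at most $M+O(\theta)+O(1/(m\log(1/\theta)))$. Conversely, for every $K$ we construct a game in which self-play with $m\log(1/\theta)=K$ has regret at least of order $1/(1+K)$. Between the two thresholds, MBL-DPU therefore learns coarse correlated equilibria in every game, and yet has linear regret against an opponent who watches it.

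After discussing the literature and fixing notation, we state these results in section \ref{sec:results}. Section \ref{sec:games} describes the games behind the lower bounds. The proofs are in appendix \ref{app:proofs}.

\subsubsection*{Related work}

The closest stochastic analyses concern penalised versions of Cross learning with i.i.d.\ payoffs. Lamberton and Pag\`es, \cite{lamberton}, identified the regime in which the penalty is proportional to the learning rate, where the rescaled probability of the inferior action becomes a jump process. We use the same rescaling. Gadat, Panloup and Saadane, \cite{gadat}, proved $O(\sqrt T)$ regret in this regime for two actions. Neither work treats payoffs that change over time, which are the source of both our thresholds. Mutation has also been used to obtain convergence in zero-sum games, \cite{abe22,abe23}.

For adversarial payoffs, Zimmert and Marinov, \cite{zimmert}, showed that linear update rules can have regret of order $\sqrt T$ up to logarithms. One of their devices is a bias inversely proportional to an action's probability, which cancels a second-order error; a bias of this form appears earlier in Exp3.P, \cite{auer}. Mutation plays this role in our upper bound for adaptive opponents. What we add is the exact amount required, the regret when it is missing, and the fact that much less is needed in self-play.

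Finite populations have been compared with multiplicative weights over periods logarithmic in the population size, \cite{celis,lazarsfeld}. The adversarial guarantee of \cite{lazarsfeld} is confined to such horizons. We also use windows of logarithmic length, but control rare actions within each window by a Laplace transform, and obtain a bound for all horizons.

Both critical scales have counterparts in population models. The constant $1/2$ is that of Feller's condition for a branching diffusion with immigration to avoid zero, \cite{feller}. The regime $m\log(1/\theta)\to0$ corresponds to mutations rare enough that selective sweeps do not overlap, \cite{champagnat}. Piecewise linear limits of logarithmic frequencies, which we use for the second lower bound, appear in \cite{durrett}. We are not aware of earlier work identifying either scale as a threshold for regret.

\section{Preliminaries}

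\paragraph{Finite games.}
There are $N$ players. Player $i$ has a finite action set $A_i$, mixed strategies $x_i\in\mathcal D_i$ and a payoff function $r_i:\prod_jA_j\to[0,1]$. For a profile $x\in\mathcal D=\prod_i\mathcal D_i$, let $f_{ih}(x)$ be the expected payoff of action $h\in A_i$, and let $s_{ih}(x)=f_{ih}(x)-\sum_kx_{ik}f_{ik}(x)$ be its advantage. We drop the index $i$ when considering one player, who has $n\ge2$ actions.

\paragraph{Environments and regret.}
In round $t$ the player draws an action $a(t)$ from its strategy $X(t)$, and an \emph{environment} draws a payoff vector $r(t)\in[0,1]^n$. The two draws are independent given the past $\FF_t$, on which the law of $r(t)$ may depend arbitrarily. The \emph{regret} with respect to $h$ is
\[
R_h(T)=\EE\sum_{t<T}s_h(t),\qquad s_h(t)=\EE[r_h(t)-r_{a(t)}(t)\mid\FF_t].
\]
The \emph{long-run regret} is $\max_h\limsup_{T\to\infty}R_h(T)/T$.

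\paragraph{Coarse correlated equilibrium.}
A distribution on action profiles is a \emph{coarse correlated equilibrium} (CCE) if no player gains in expectation by switching to a fixed action. By \emph{average play} we mean the mean of the laws of the first $T$ action profiles. Under average play, player $i$ gains exactly $R_{ih}(T)/T$ by switching to $h$.

\paragraph{Replicator-mutator dynamics.}
For $M_i>0$ and $c_i$ in the interior of $\mathcal D_i$, the dynamics of \cite{bauer} is
\begin{equation}\tag{RMD}\label{eq:RMD}
\dot x_{ih}=x_{ih}s_{ih}(x)+M_i(c_{ih}-x_{ih}).
\end{equation}
Since $\frac{d}{dt}\log x_{ih}\ge s_{ih}-M_i$, the long-run average of $s_{ih}$ is at most $M_i$, however small $M_i$ is. The differential equation thus shows no threshold.

\section{Critical mutation strengths}\label{sec:results}

We study algorithm \ref{alg}, from \cite{mbl}, with $0<\theta\le1/4$ and $0<M\le1$.

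\begin{algorithm}[h]
\caption{\textbf{(MBL-DPU)} for one player}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} learning rate $\theta$, mutation strength $M$, interior strategy $c$, initial strategy $x$.
\FORALL{rounds $t$}
\STATE Draw $a$ from $x$ and receive the payoff $r_a$.
\STATE For every $h$, set $x_h\leftarrow x_h+\theta r_a(\one_{a=h}-x_h)+\theta M(c_h-x_h)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent Throughout, we write
\[
m_h=Mc_h/\theta,\qquad \Lambda=\log(1/\theta).
\]
The update gives $X_h(t+1)\ge(1-2\theta)X_h(t)+\theta Mc_h$. Hence the inequalities $X_h\ge Mc_h/3$ hold after at most $\lceil1/\theta\rceil$ rounds and persist once they hold. We assume that the initial strategy $x(0)$ satisfies them, which does not affect long-run statements.

\subsubsection*{Regret against adaptive opponents}

The first result bounds the worst case from both sides (proved in appendix \ref{app:adaptive}).

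\begin{prop}\label{prop:adaptive}
\textup{(i)} In every environment, for all $h$ and $T$,
\[
R_h(T)\le\frac1\theta\log\frac1{x_h(0)}+T\Big[\big(1-\sqrt{2m_h}\big)_+^2+M+9\theta\Big].
\]
\textup{(ii)} If $c_h\le1/2$ and $m_h<1/2$, there is an environment with payoffs in $\{0,1\}$ in which
\[
\liminf_{T\to\infty}\frac{R_h(T)}T\ge\frac{(1-2m_h)^2}{160}-2\theta .
\]
\end{prop}

The action with the smallest $c_h$ has $c_h\le1/2$, and $(1-\sqrt{2m_h})_+\le(1-2m_h)_+$. This gives the first threshold.

\begin{corollary}
Let $\theta,M\to0$. The supremum of the long-run regret over all environments tends to zero if and only if $\liminf\,(M/\theta)\min_hc_h\ge1/2$.
\end{corollary}

\begin{rem*}
The critical value itself is on the good side. With $x(0)=c$ uniform, $M=n\theta/2$ and $T\ge n\log n$, optimising $\theta$ in (i) gives $R_h(T)\le\sqrt{2(n+18)T\log n}$. For payoffs ranging over $[0,b]$, rescaling replaces $(\theta,M)$ by $(b\theta,M/b)$, and the threshold becomes $M\min_hc_h=b^2\theta/2$.
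\end{rem*}

\subsubsection*{Regret in self-play}

Now let all $N\ge1$ players use MBL-DPU with a common learning rate and their own $M_i$ and $c_i$. We allow the payoff functions to change between rounds according to a sequence fixed in advance. The case $N=1$ is then that of an oblivious adversary. The following bound is proved in appendix \ref{app:self}.

\begin{prop}\label{prop:self}
There is $\theta_0>0$, depending only on the numbers of players and actions, such that for all $\theta\le\theta_0$ and all $i$, $h$ and $T$,
\[
R_{ih}(T)\le\frac{2\Lambda}\theta+T\Big[M_i+9\theta+\frac{50(N+2)}{m_{ih}\Lambda}\Big].
\]
\end{prop}

The last term is needed even when the game does not change (proved in appendices \ref{app:clock} and \ref{app:lower}).

\begin{prop}\label{prop:lower}
For every $K>0$ there is a game with four players, each with actions $+$ and $-$, that has the following property. Let all players use the uniform $c$ and a common $M$, and put $m=M/(2\theta)$. If $\theta\to0$ along a sequence with $m\Lambda\le K$ and $m\Lambda^2\to\infty$, then for any initial strategies
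\[
\liminf_{\theta\to0}\,\liminf_{T\to\infty}\frac{R_{4+}(T)}T\ge\frac1{300(1+K)} .
\]
\end{prop}

For $m\Lambda=K\ge1$, the two propositions agree up to a constant factor. They give the second threshold.

\begin{corollary}
Let all players use the uniform $c$ and a common $M$, and let $\theta,M\to0$ along a sequence. If $M\Lambda/\theta\to\infty$, then in every game all accumulation points of average play, as first $T\to\infty$ and then $\theta\to0$, are CCE. Among sequences with $M\Lambda^2/\theta\to\infty$, this condition is also necessary.
\end{corollary}

\section{Games attaining the thresholds}\label{sec:games}

We now define the two games and explain informally why they work.

\paragraph{An opponent who maintains a tie.}
The opponent in proposition \ref{prop:adaptive}(ii) has three actions. \emph{Up} pays $1$ for $h$ and $0$ for all other actions, \emph{down} does the reverse, and \emph{tie} pays $1$ for everything. Put $\epsilon=1/2-m_h$ and $z=X_h/\theta+1$, which the opponent can compute from the initial strategy and past play. It chooses
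\begin{equation}\label{eq:opponent}
\text{up if }z<2/\epsilon,\qquad\text{tie if }2/\epsilon\le z\le32/\epsilon,\qquad\text{down if }z>32/\epsilon .
\end{equation}
Over $1/\theta$ rounds of tie, sampling noise lowers $\log z$ by about $1/(2z)$ on average, while mutation raises it by about $m_h/z$. If $m_h<1/2$, the learner drifts away from $h$ although $h$ is no worse than the other actions. The opponent can then play up more often than down and still keep $h$ rare.

\paragraph{Three-player Matching Pennies with a spectator.}
For proposition \ref{prop:lower}, put
\begin{equation}\label{eq:constants}
w=\frac1{6(1+K)},\qquad\eta=\frac w9,\qquad\alpha=\frac1{2+\eta}.
\end{equation}
Players $1,2,3$, with indices modulo $3$, form the \emph{clock}. Player $i$ receives $\alpha$ if $a_i\ne a_{i-1}$ and $0$ otherwise. Up to relabelling and an affine change of payoffs, this is the three-player Matching Pennies game of \cite{jordan}, also used in \cite{mbl}. Player 4 does not influence the clock. Its payoffs for $(+,-)$ are
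\[
(0,1)\ \text{ if }a_1\ne a_2\ne a_3,\qquad(1,\tfrac12)\ \text{ if }a_1=a_2\ne a_3,\qquad(1,0)\ \text{ if }a_2=a_3 .
\]
The clock runs through these three cases in turn, each lasting about $(2+\eta)\Lambda/\theta$ rounds. The first is just long enough to push the probability of $+$ below $\theta$. In the second, $+$ is the better action, but player 4 needs of the order of $1/M$ rounds to try it again. The third restores the initial situation. Regret comes from the delay in the second case.

\section{Discussion}

The trade-off between speed and accuracy described in \cite{mbl} has a lower end that \ref{eq:RMD} does not detect. For uniform $c$, choosing $M\ge n\theta/2$ gives long-run regret at most $M+9\theta$ against all opponents. Experiments in self-play can be misleading here. If $M/\theta$ is held at a smaller positive value, the regret bound in self-play still tends to zero with $\theta$, while the worst-case regret does not.

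Some questions remain. We determine the regret below the first threshold only up to a constant factor. The game in proposition \ref{prop:lower} has four players and depends on $K$, and we do not know whether a single two-player game would do. Its analysis also leaves out the still weaker mutation $M=O(\theta/\Lambda^2)$, where we expect failure as well but have not proved it. Finally, the results on self-play assume a common learning rate.

{\small
\begin{thebibliography}{99}
\bibitem{abe23} K.~Abe, K.~Ariu, M.~Sakamoto, K.~Toyoshima, and A.~Iwasaki. Last-iterate convergence with full and noisy feedback in two-player zero-sum games. \emph{AISTATS}, 2023.
\bibitem{abe22} K.~Abe, M.~Sakamoto, and A.~Iwasaki. Mutation-driven follow the regularized leader for last-iterate convergence in zero-sum games. \emph{UAI}, 2022.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32:48--77, 2002.
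\bibitem{bauer} J.~Bauer, M.~Broom, and E.~Alonso. The stabilization of equilibria in evolutionary game dynamics through mutation: mutation limits in evolutionary games. \emph{Proc. R. Soc. A}, 475:20190355, 2019.
\bibitem{mbl} J.~Bauer, S.~West, E.~Alonso, and M.~Broom. Mutation-bias learning in games. arXiv:2405.18190, 2024. Journal version: \emph{Proc. R. Soc. A}, 482:20250449, 2026.
\bibitem{benaim} M.~Bena\"im and J.~W. Weibull. Deterministic approximation of stochastic evolution in games. \emph{Econometrica}, 71:873--903, 2003.
\bibitem{borgers} T.~B\"orgers and R.~Sarin. Learning through reinforcement and replicator dynamics. \emph{J. Econ. Theory}, 77:1--14, 1997.
\bibitem{celis} L.~E. Celis, P.~M. Krafft, and N.~K. Vishnoi. A distributed learning dynamics in social groups. \emph{PODC}, 2017.
\bibitem{champagnat} N.~Champagnat. A microscopic interpretation for adaptive dynamics trait substitution sequence models. \emph{Stoch. Process. Appl.}, 116:1127--1160, 2006.
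\bibitem{cross} J.~G. Cross. A stochastic learning model of economic behavior. \emph{Q. J. Econ.}, 87:239--266, 1973.
\bibitem{durrett} R.~Durrett and J.~Mayberry. Traveling waves of selective sweeps. \emph{Ann. Appl. Probab.}, 21:699--744, 2011.
\bibitem{feller} W.~Feller. Two singular diffusion problems. \emph{Ann. of Math.}, 54:173--182, 1951.
\bibitem{gadat} S.~Gadat, F.~Panloup, and S.~Saadane. Regret bounds for Narendra--Shapiro bandit algorithms. arXiv:1502.04874, 2015.
\bibitem{gaunersdorfer} A.~Gaunersdorfer and J.~Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. \emph{Games Econ. Behav.}, 11:279--303, 1995.
\bibitem{jordan} J.~S. Jordan. Three problems in learning mixed-strategy Nash equilibria. \emph{Games Econ. Behav.}, 5:368--386, 1993.
\bibitem{lamberton} D.~Lamberton and G.~Pag\`es. A penalized bandit algorithm. \emph{Electron. J. Probab.}, 13:341--373, 2008.
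\bibitem{lazarsfeld} J.~Lazarsfeld and D.~Alistarh. Simple opinion dynamics for no-regret learning. arXiv:2306.08670, 2023.
\bibitem{zimmert} J.~Zimmert and T.~V. Marinov. Incentive-compatible bandits: importance weighting no more. arXiv:2405.06480, 2024.
\end{thebibliography}
}

\appendix

\section{Proofs}\label{app:proofs}

We first record two facts about the update and then prove the three propositions.

\subsection{Learning with small steps}

Fix a player and an action $h$. Write $x=X_h(t)$, $y=x/\theta$, $s=s_h(t)$ and $m=m_h$. A prime denotes the value in the next round, and $\EE_t=\EE[\,\cdot\mid\FF_t]$. With $\lambda=1-\theta(r_a+M)\in[1/2,1]$ and $\Xi=r_a(\one_{a=h}-x)$, the update is
\begin{equation}\label{eq:step}
y'=\lambda y+r_h\one_{a=h}+\theta m=y+\Xi+\theta m-\theta My .
\end{equation}
We have $y\ge m/3$ and
\begin{equation}\label{eq:moments}
|\Xi|\le1,\qquad\EE_t\Xi=\theta ys,\qquad\EE_t\Xi^2\le x(1-x)\le\theta y .
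\end{equation}

The second fact is a standard approximation estimate, cf.\ \cite{benaim}. In the setting of proposition \ref{prop:self}, let $g^t$ be the right-hand side of \ref{eq:RMD} for the game of round $t$. Define $\bar x(0)=x(0)$ and $\bar x(t+1)=\bar x(t)+\theta g^t(\bar x(t))\in\mathcal D$. Let $d=\sum_i|A_i|$, and let $\|\cdot\|$ be the $\ell^1$-norm on $\mathbb R^d$.

\begin{lemma}\label{lem:track}
Each $s_{ih}$ is $1$-Lipschitz on $\mathcal D$, and for all $L,v>0$,
\[
\Pr\Big(\max_{t\le L/\theta}\|X(t)-\bar x(t)\|>v\Big)\le2d\exp\Big(-\frac{2v^2e^{-2(N+2)L}}{d^2L\theta}\Big).
\]
\end{lemma}

\begin{proof}
Both terms of $s_{ih}$ are expectations of $[0,1]$-valued functions under product measures, so each is $\frac12$-Lipschitz. Hence $g^t$ is $(N+2)$-Lipschitz. The process $Z(t)=X(t)-x(0)-\theta\sum_{u<t}g^u(X(u))$ is a martingale. Given the past, the increment of each coordinate lies in an interval of length $\theta$. Gronwall's inequality gives $\max\|X-\bar x\|\le e^{(N+2)L}\max\|Z\|$. Now apply the maximal Azuma--Hoeffding inequality to each coordinate of $Z$.
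\end{proof}

\subsection{Regret against adaptive opponents}\label{app:adaptive}

\begin{proof}[Proof of proposition \ref{prop:adaptive}(i)]
Let $\mu=\min\{m,1/2\}$. By \eqref{eq:step},
\[
\log(y'/y)\ge\log\lambda+\one_{a=h}\log(1+r_h/y)+\one_{a\ne h}\log(1+\theta\mu/y).
\]
The first term is at least $-\theta(r_a+M)-4\theta^2$. Given $\FF_t$ and $r$, the event $a=h$ has probability $x=\theta y$. From $\log(1+u)\ge2u/(2+u)$ for $u\ge0$, we get
\[
x\log(1+r_h/y)\ge\theta\Big(r_h-\frac{r_h^2}{2y+r_h}\Big)\ge\theta\Big(r_h-\frac1{2y+1}\Big).
\]
From $\log(1+u)\ge u-u^2/2$ and $\mu/y\le3$, we get $(1-x)\log(1+\theta\mu/y)\ge\theta\mu/y-5\theta^2$. Therefore
\[
\frac1\theta\EE_t\log\frac{y'}y\ge s-M-9\theta-\Big(\frac1{2y+1}-\frac\mu y\Big).
\]
With $\beta=\sqrt{2\mu}$, the Cauchy--Schwarz inequality gives $\frac1{2y+1}\le\frac{\beta^2}{2y}+(1-\beta)^2$. So the last bracket is at most $(1-\sqrt{2m})_+^2$. Sum over $t<T$ and use $X_h(T)\le1$.
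\end{proof}

\begin{proof}[Proof of proposition \ref{prop:adaptive}(ii)]
With $\epsilon=1/2-m$, the claimed bound is $\epsilon^2/40-2\theta$. If $\theta>\epsilon/70$ it is negative, and constant payoffs suffice. So let $\theta\le\epsilon/70$ and use the opponent \eqref{eq:opponent}, where $z=y+1$.

The set $\{x\le1/2\}$ is invariant. Indeed, after up or tie we have $x'\le\theta(32/\epsilon+1)<1/2$, and after down we have $x'\le(1-\theta M)x+\theta Mc_h$. While $x>1/2$, the opponent plays down. Then $x$ does not increase, and it shrinks by a factor of at most $1-\theta$ with probability at least $1-x_h(0)>0$. The invariant set is thus reached in finite expected time.

Put $\delta=\epsilon/8\le1/16$ and
\[
G=s-\frac{1+\delta}\theta\,\EE_t\log\frac{z'}z .
\]
Since $\log z$ is bounded, it suffices to show $G\ge\epsilon^2/40-2\theta$ whenever $x\le1/2$. By \eqref{eq:step}, $z'/z\le1+(\Xi+\theta m)/z$. With \eqref{eq:moments} and $\log(1+u)\le u$, this gives
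\begin{equation}\label{eq:G}
G\ge\frac{s(1-\delta y)-(1+\delta)m}z .
\end{equation}

\emph{Up.} Here $s=1-x\ge34/35$ and $\delta y\le1/4$. The numerator in \eqref{eq:G} is at least $1/6$, so $G\ge\epsilon/12$.

\emph{Down.} Here $s\le-1/2$ and $\delta y-1=\delta z-(1+\delta)>0$. So $G\ge\delta/2-(1+\delta)/z\ge15\epsilon/512$.

\emph{Tie.} Here $s=0$ and $\Xi=\one_{a=h}-x$. Since $z+\Xi\ge(1-\theta)z$,
\[
\log(z'/z)\le\log(1+\Xi/z)+\theta(m+\theta)/z .
\]
We use $\log(1+u)\le u-u^2/2+u^3/3$, with $\EE_t\Xi=0$ and $\EE_t\Xi^3\le\EE_t\Xi^2=x(1-x)$. This yields
\[
\frac G{1+\delta}\ge\frac1z\Big[(1-x)\Big(1-\frac1z\Big)\Big(\frac12-\frac1{3z}\Big)-m-\theta\Big]\ge\frac1z\Big(\epsilon-\frac1z\Big)-\theta ,
\]
where the last step uses $x\le\theta z$ and $z\ge4$. For $2/\epsilon\le z\le32/\epsilon$, the right-hand side is at least $31\epsilon^2/1024-\theta$.

As $\epsilon\le1/2$, the required bound holds in all three cases.
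\end{proof}

\subsection{Regret in self-play}\label{app:self}

\begin{proof}[Proof of proposition \ref{prop:self}]
Fix $i$ and $h$. If $m>1$, the claim follows from proposition \ref{prop:adaptive}(i), since $x_h(0)\ge\theta/3$. So let $m\le1$. Put $L=\Lambda/(8(N+2))$ and $J=\lfloor L/\theta\rfloor$. Consider a window of $J$ rounds, numbered from $0$, and condition on its initial state. All conditions on the size of $\theta$ below depend only on $N$ and $d$.

\emph{A deterministic growth rate.}
Let $E_t$ be the event that $\|X(u)-\bar x(u)\|\le\theta^{1/4}$ for all $u<t$. Then $E_{t+1}\in\FF_t$, and lemma \ref{lem:track} gives $\Pr(E_J)\ge1-\theta$ for small $\theta$. Using the game of round $t$, define
\[
b_t=s_{ih}(\bar x(t))-\theta^{1/4}-M\in[-3,1],\qquad B=\theta\sum_{t<J}(b_t-16\theta).
\]
On $E_{t+1}$ we have $b_t\le s_h(t)-M\le b_t+2\theta^{1/4}$. In particular,
\begin{equation}\label{eq:B}
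\theta\,\EE\sum_{t<J}s_h(t)\le B+\theta JM+L(2\theta^{1/4}+18\theta).
\end{equation}

\emph{The Laplace transform.}
For $p\in(0,1]$, equations \eqref{eq:step} and \eqref{eq:moments} and the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$ give
\[
\EE_te^{-py'}\le\exp\big(-py\,[1+\theta(s-M-p)]-p\theta m\big).
\]
Set $p_J=p$ and $p_t=p_{t+1}[1+\theta(b_t-p_{t+1})]$. These numbers are deterministic, which is where we use that the environment is not adaptive. For $\theta\le1/8$ they lie in $(0,1]$, because $p[1+\theta(1-p)]\le1$. Let $I=\theta\sum_{t=1}^Jp_t$. From $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain $p_0\ge pe^{B-I}$. Backward induction, followed by $e^{-u}\le u^{-m}$ for $u>0$, now gives
\begin{equation}\label{eq:laplace}
\EE\big[\one_{E_J}e^{-py_J}\big]\le e^{-p_0y_0-mI}\le(p_0y_0)^{-m}e^{-mI}\le(py_0e^B)^{-m}.
\end{equation}

\emph{The loss in one window.}
Let $\log_+y=\max\{\log y,0\}$ and $D=\log y_0+B-\log_+y_J$. If $D\ge v$, then $p=e^{v-B}/y_0$ satisfies both $p\le1$ and $py_J\le1$. Hence \eqref{eq:laplace} implies
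\[
\Pr(E_J,\ D\ge v)\le\min\{1,e^{1-mv}\}.
\]
Integrating over $v\ge0$, and using $D\le\Lambda+L$ outside $E_J$, we get $\EE D\le2/m+\theta(\Lambda+L)$. Also $\log_+y_0-\log y_0\le\log(3/m)\le2/m$. Substituting for $B$ in \eqref{eq:B} shows that, for small $\theta$,
\[
\theta\,\EE\sum_{t<J}s_h(t)\le\EE\log_+y_J-\log_+y_0+\theta JM+\frac5m .
\]

Sum this over consecutive windows and divide by $\theta$. The terms $\log_+y\in[0,\Lambda]$ telescope, and an incomplete last window contributes at most $J\le\Lambda/\theta$. Finally, $5/(\theta J)\le50(N+2)/\Lambda$ for small $\theta$.
\end{proof}

\subsection{The clock stays near its cycle}\label{app:clock}

From here on we assume the hypotheses of proposition \ref{prop:lower} and use the game of section \ref{sec:games}. In particular, $m\to0$ and $M=2\theta m$. In this subsection, $x_i$ is the probability that clock player $i$ chooses $+$. For the clock, RD is
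\[
\dot x_i=\alpha x_i(1-x_i)(1-2x_{i-1}).
\]
Let $\Phi$ be its flow on $C=[0,1]^3$, and let $\Delta=\{x_1=x_2=x_3\}$, which is invariant. The set $\Gamma=\{\max_ix_i=1,\ \min_ix_i=0\}$ is the heteroclinic cycle studied in \cite{gaunersdorfer}. The function
\[
q(x)=-\sum_i(1-2x_i)(1-2x_{i-1})
\]
equals $1$ on $\Gamma$ and is non-positive on $\Delta$. We need the attraction to $\Gamma$ in the following uniform form.

\begin{lemma}\label{lem:ode}
For each compact $F\subset C\setminus\Delta$ there is $L_F>0$ such that $q(\Phi(x,t))\ge3/4$ for all $x\in F$ and $t\ge L_F$.
\end{lemma}

\begin{proof}
Let $W=\{\min x_i>3/4\}\cup\{\max x_i<1/4\}$. On the closure of the first part, each $1-x_i$ grows at exponential rate at least $3\alpha/8$, and the second part is symmetric. Hence $C'=C\setminus W$ is forward invariant, and the flow carries $F$ into a compact subset of $C'\setminus\Delta$ in finite time.

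On $C'$ the function
\[
\Omega(x)=\frac{(\min x_i)(1-\max x_i)}{(\max x_i)(1-\min x_i)}
\]
is continuous. It equals $1$ exactly on $\Delta$ and $0$ exactly on $\partial C$. In the interior, $-\log\Omega=\max u_i-\min u_i$, where $u_i=\log(x_i/(1-x_i))$, and
\[
\dot u_i-\dot u_j=2\alpha(x_{j-1}-x_{i-1}).
\]
Suppose that the coordinates are distinct, with $u_i$ largest and $u_j$ smallest. Then $j-1=i$ or $i-1=j$, and in both cases this derivative is positive. If exactly two coordinates agree, their difference has non-zero derivative, so this happens only at isolated times. Thus $\Omega$ decreases strictly where $0<\Omega<1$. By compactness, $\Omega(\Phi(x,t))\to0$ uniformly on $F$.

The set $F_\infty$ of limits of $\Phi(x^k,t_k)$, with $x^k\in F$ and $t_k\to\infty$, therefore lies in $C'\cap\partial C$. It is invariant in both time directions. Up to symmetry, a point of $\partial C\setminus\Gamma$ has $x_1=1$ and $x_2,x_3>0$. Backwards in time, $x_2\to1$ and then $x_3\to1$, so its orbit enters $W$. Hence $F_\infty\subset\Gamma$, and the claim follows.
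\end{proof}

\begin{lemma}\label{lem:stay}
Let $Q=\{q\ge1/2\}$. There are times $t_\theta$ such that, uniformly in $t\ge t_\theta$ and in the initial state, the clock lies in $Q$ during all rounds from $t$ to $t+\theta^{-2}$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
\emph{Staying in $Q$.} The set $Q$ is compact and disjoint from $\Delta$. Let $J=\lceil L_Q/\theta\rceil$. As $\theta,M\to0$, the scheme $\bar x$ converges to the flow $\Phi$, uniformly in the initial state and on bounded intervals of $\theta t$. By lemmas \ref{lem:track} and \ref{lem:ode}, there is $\kappa>0$ with the following property for small $\theta$: started in $Q$, the clock lies in $Q$ in all rounds $J,\dots,2J$ with probability at least $1-e^{-\kappa/\theta}$. Applying this at the multiples of $J$ shows that it stays in $Q$ from round $J$ to round $e^{\kappa/(2\theta)}$ with probability $1-o(1)$.

\emph{Reaching $Q$.} Let $0<\epsilon<1/90$ and $F=\{\max x_i-\min x_i\ge\epsilon\}$. Suppose that the state is outside $F$. By symmetry, assume $x_1\le1/2$. Consider the event that $(+,-,-)$ is played in each of the next $j=\lceil8\epsilon/(\alpha\theta)\rceil$ rounds. On this event $x_1$ stays below $3/5$ and rises by at least $\alpha\theta/3$ per round, while $x_2$ and $x_3$ rise by at most $j\theta M=o(1)$ in total. So the clock ends in $F$. For small $\theta$, the probability of the event is at least
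\[
9^{-j}\,\frac{\theta m}3\prod_{k=1}^{j-1}\frac{k\alpha\theta}3\ \ge\ \frac{\theta m}{27}\Big(\frac\epsilon{10}\Big)^{j-1}.
\]
Since eventually $m\ge\Lambda^{-2}$, we can fix $\epsilon$ so small that this exceeds $2e^{-\kappa/(4\theta)}$ for small $\theta$. From $F$, the same two lemmas show that $Q$ is reached within $O(1/\theta)$ rounds with probability at least $1/2$.

Thus, from every state, $Q$ is reached within $O(1/\theta)$ rounds with probability at least $e^{-\kappa/(4\theta)}$. Let $t_\theta=\lceil e^{\kappa/(3\theta)}\rceil$. With probability $1-o(1)$, the clock reaches $Q$ before round $t_\theta-J$. The first part then gives the claim for $t=t_\theta$. For later $t$, apply the Markov property at round $t-t_\theta$.
\end{proof}

\subsection{Regret of the spectator}\label{app:lower}

Fix $H>30$ and starting rounds $t_0\ge t_\theta$. Let \emph{slow time} $\tau\in[0,H]$ correspond to the round $t(\tau)=t_0+\lfloor\tau\Lambda/\theta\rfloor$. For each of the four players and $h=\pm$, put
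\[
Y^\theta_{ih}(\tau)=\frac{\log(X_{ih}(t(\tau))+\theta)}\Lambda,\qquad S^\theta_{ih}(\tau)=\frac\theta\Lambda\sum_{t_0\le t<t(\tau)}s_{ih}(t),\qquad U_i^\theta=Y^\theta_{i+}-Y^\theta_{i-}.
\]

The increment of $\log(y+1)$ is $\log(1+\xi)$, where $\xi=(\Xi+\theta m-\theta My)/(y+1)\ge-2\theta$. Using \eqref{eq:moments} and $My\le2m$, we find that this increment has conditional mean $\theta s+O(\theta/(y+1))$ and conditional variance $O(\theta)$. By Doob's inequality, the martingale part of $Y^\theta$ tends to zero uniformly in probability. Hence $(Y^\theta,S^\theta)$ is tight, and its limits are Lipschitz.

Pass to a subsequence converging in law to $(Y,S)$. By Skorokhod's representation, we may assume that the convergence is uniform almost surely. Along a further subsequence, we may also assume that the event of lemma \ref{lem:stay} holds eventually, and that the martingale parts considered here and below vanish almost surely. The limit satisfies $Y_{ih}\in[-1,0]$ and $\max_hY_{ih}=0$. So $Y_{i+}=\min\{U_i,0\}$ and $Y_{i-}=\min\{-U_i,0\}$, where $U_i=\lim U^\theta_i$. Moreover,
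\begin{equation}\label{eq:YS}
\dot Y_{ih}=\dot S_{ih}\ \text{ a.e.\ on }\{Y_{ih}>-1\},\qquad\dot Y_{ih}=0\ \text{ a.e.\ on }\{Y_{ih}=-1\}.
\end{equation}
The first identity follows from the conditional mean above. The second holds on any level set of a Lipschitz function.

\begin{lemma}\label{lem:motion}
Suppose that, on an open interval, $U_j\ne0$ for all other players $j$ on whom the payoff of $i$ depends. Let $(\rho_+,\rho_-)$ be the payoffs of $i$ against the actions $\operatorname{sign}U_j$. Then the following hold on this interval, as do their mirror images.
\begin{itemize}
\item[(a)] $\dot S_{i+}=\rho_+-\rho_-$ where $U_i<0$, and $\dot U_i=\rho_+-\rho_-$ where $|U_i|<1$. If $\rho_+>\rho_-$, then $U_i$ is non-decreasing.
\item[(b)] If $\rho_+>\rho_-=0$, then $U_i$ rises at speed $\rho_+$ until it reaches $1$, where it stays.
\end{itemize}
\end{lemma}

\begin{proof}
On each compact subinterval, the payoff vector is $(\rho_+,\rho_-)$ with conditional probability at least $1-3\theta^\gamma$, for some $\gamma>0$. Part (a) then follows from \eqref{eq:YS} and the identities $s_{i+}=X_{i-}(f_{i+}-f_{i-})$ and $s_{i+}-s_{i-}=f_{i+}-f_{i-}$.

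For (b), it remains to exclude a delay at $U_i=-1$. Let $y=X_{i+}/\theta$, $\delta=\sqrt m$ and
\[
\varphi(y)=\log(y+1)-\frac1{y+\delta}.
\]
Since $\delta\Lambda\to\infty$, the process $\varphi(y)/\Lambda$ converges to $Y_{i+}+1$. We check that its martingale part vanishes on $[0,H]$. As $y'\ge y/2$, the term $1/(y+\delta)$ changes by at most $1/(y+\delta)$ when $a=+$, which has probability $\theta y$. When $a=-$, it changes by at most $4\theta/\delta$. Its conditional variances thus sum to $O(\Lambda/\delta)=o(\Lambda^2)$.

Now take a compact subinterval on which $U_i<0$. After decreasing $\gamma$, we have $\EE_tr_a\le4\theta^\gamma$ there. Write $y'=\tilde y-\theta(r_a+M)y$, where $\tilde y=y+\theta m+r_+\one_{a=+}$. The function $\varphi$ is increasing and concave, so
\[
\EE_t[\varphi(\tilde y)-\varphi(y')]\le\theta(4\theta^\gamma+M)\,y\varphi'(y/2)\le\theta(4\theta^\gamma+M)(2+1/\delta)=o(\theta).
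\]
If $y\le\delta$, mutation alone gives $\varphi(\tilde y)-\varphi(y)\ge\theta m/(3\delta)^2=\theta/9$. If $y>\delta$, rewards for $+$ give
\[
\EE_t\varphi(\tilde y)-\varphi(y)\ge(1-o(1))\,\theta y\,\frac{\rho_+}{y+2}\Big(1+\frac1{y+\delta}\Big)\ge(1-o(1))\frac{\theta\rho_+}4 .
\]
Hence $Y_{i+}$ rises at speed at least $\rho_+/10$ wherever $U_i<0$, and there is no delay.
\end{proof}

If $U_1,U_2,U_3$ are non-zero and not all of one sign, exactly one $i$ has $U_iU_{i-1}>0$. We then say that the clock is in \emph{phase $i$}. In phases $1$, $2$ and $3$, player 4 faces the payoffs $(0,1)$, $(1,\frac12)$ and $(1,0)$, respectively.

\begin{lemma}\label{lem:phases}
Almost surely, from some time at most $8/\alpha$ onwards, the clock runs through the phases $1,2,3$ in cyclic order, each lasting exactly $1/\alpha$.
\end{lemma}

\begin{proof}
In $Q$ we have $\sum_{i\le3}(s_{i+}+s_{i-})=-\alpha q\le-\alpha/2$. By \eqref{eq:YS}, the sum $\sum_{i\le3}|U_i|$ rises at speed at least $\alpha/2$ while all three moduli are below $1$. So $|U_j(\tau_0)|=1$ for some $j\le3$ and $\tau_0\le6/\alpha$.

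Apply lemma \ref{lem:motion}(b) to player $j+1$ and then to player $j+2$. It shows that all three coordinates are non-zero immediately after $\tau_0$. They cannot have the same sign, since $q$ would then tend to $-3$. So the clock is in some phase.

In phase $i$, the same lemma shows that $|U_i|$ falls at speed $\alpha$, while the other two moduli rise at speed $\alpha$ until they reach $1$. When $U_i$ reaches zero, $U_{i-1}$ is still non-zero, so $U_i$ crosses zero and phase $i+1$ begins. Each phase lasts at most $1/\alpha$. Hence, by time $\tau_0+2/\alpha$, phase $j$ starts with $|U_j|=1$ and lasts exactly $1/\alpha$. At its end the other two moduli equal $1$, so the same holds for all later phases.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:lower}]
\emph{Regret in one cycle.}
A \emph{cycle} consists of phases $1,2,3$ following a full phase $3$. By lemma \ref{lem:phases}, cycles start by time $11/\alpha<23$, and each lasts $3/\alpha$.

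We apply lemma \ref{lem:motion} to player 4. As phase $3$ lasts $2+\eta$, each cycle starts and ends with $U_4=1$. In phase $1$, $U_4$ reaches $-1$ after time $2$ and stays there for time $\eta$. In phase $2$, it remains at $-1$ for some time $\omega\ge0$ and is non-decreasing. In phase $3$, it spends no time at $-1$. The net change of $Y_{4+}$ over the cycle is zero. By \eqref{eq:YS}, the change of $S_{4+}$ is therefore
\begin{equation}\label{eq:cycle}
\int_{\{U_4=-1\}}\dot S_{4+}\,d\tau=-\eta+\frac\omega2 .
\end{equation}

\emph{The delay $\omega$.}
Consider the open set
\[
\mathcal O=\big\{U_1U_3>0>U_1U_2,\quad\alpha\eta/4<|U_1|<\alpha\eta/2,\quad U_4<-1+\eta/20\big\}.
\]
During a cycle, $U$ lies in $\mathcal O$ exactly when the time left in phase $1$ is between $\eta/4$ and $\eta/2$, and it spends no time in $\partial\mathcal O$. So $\Pr(U(\tau)\in\partial\mathcal O)=0$ for almost every $\tau\in[23,H-w]$. We claim that for such $\tau$,
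\begin{equation}\label{eq:delay}
\Pr\big(U(\tau)\in\mathcal O,\ U_4(\tau+w)>-1\big)\le\tfrac12\Pr(U(\tau)\in\mathcal O).
\end{equation}

To prove this, return to the process with $\theta>0$ and let $y=X_{4+}/\theta$. Call a round with slow time in $[\tau,\tau+\eta/5)$ \emph{regular} if $s_{4+}\le-1/2$. Call a round with slow time in $[\tau+\eta/5,\tau+w)$ regular if $f_{4-}\ge2/5$. Regularity of round $t$ is $\FF_t$-measurable. On the event $U(\tau)\in\mathcal O$, all these rounds are regular for small $\theta$. Indeed, the first interval lies in phase $1$ with $U_4=-1$, and $U_2U_3<0$ on all of $[\tau,\tau+w]$.

Condition on a state with $U^\theta(\tau)\in\mathcal O$, so that $y\le2\theta^{-\eta/20}$. In a regular round of the first interval, $\EE_ty'\le(1-\theta/2)y+\theta m$. At the end of that interval, the expectation of $y$ on the event that all rounds so far were regular is thus at most $O(\theta^{\eta/20})+2m=o(1)$.

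In a regular round of the second interval, the conditional expectation of $\Psi=\min\{3y,1\}$ rises by at most $3\theta m$. This is clear if $3y\ge1$. Otherwise $x<\theta/3$, and separating the cases $a=+$ and $a=-$ gives
\[
\EE_t\Psi'-\Psi\le\theta y-3\theta y(1-x)f_{4-}+3\theta m\le3\theta m .
\]
So the conditional probability that all rounds are regular and $\Psi=1$ at slow time $\tau+w$ is at most $3m\Lambda w+o(1)\le1/2+o(1)$, uniformly in the state. If $U_4(\tau+w)>-1$, then $\Psi=1$ at that time for small $\theta$. Fatou's lemma now gives \eqref{eq:delay}.

\emph{Averaging.}
If $U(\tau)\in\mathcal O$ and $U_4(\tau+w)=-1$, then the current cycle has $\omega\ge w-\eta/2$. There are $\alpha H/3+O(1)$ complete cycles, and each spends time $\eta/4$ in $\mathcal O$. Integrating \eqref{eq:delay} over $\tau$ shows that the expected number of cycles with $\omega\ge w-\eta/2$ is at least $\alpha H/6-O(1)$. By \eqref{eq:cycle}, \eqref{eq:constants} and $|\dot S_{4+}|\le1$,
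\[
\EE S_{4+}(H)\ge\frac{\alpha H}3\Big(-\eta+\frac{w-\eta/2}4\Big)-O(1)=\frac{\alpha wH}{24}-O(1)\ge\frac H{291(1+K)}-O(1),
\]
where the terms $O(1)$ are bounded by absolute constants.

Fix $H$ so large that the right-hand side exceeds $H/(295(1+K))$. This bound holds for every subsequential limit and every choice of $t_0\ge t_\theta$, and $|S^\theta_{4+}(H)|\le H$. Hence, for all small $\theta$, every block of $\lfloor H\Lambda/\theta\rfloor$ rounds after $t_\theta$ has expected regret at least $1/(300(1+K))$ per round. Summing over consecutive blocks completes the proof.
\end{proof}

\end{document}
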